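# Are Reconstruction Thresholds in Sparse Planted Models Ever Robust?

Claude

*Autonomous unpublished manuscript*

## Abstract

Moitra, Perry and Wein showed that 'helpful' changes can raise the information-theoretic threshold of the two-community stochastic block model. We show that this happens in every sparse planted constraint model with a fixed alphabet and arity, positive noise, and a transitive symmetry of the labels, provided the model has a finite positive threshold. This includes block models with any number of communities and noisy $k$-XOR. Our adversary does nothing but add true constraints.

The proof does not need to know where the threshold is. It is a non-uniform polynomial-time reduction, which turns any algorithm for partial recovery that withstands our adversary into one for the purely random model at a strictly lower density. So the threshold for polynomial-size circuits also moves whenever it is finite and positive, without any hardness assumption. In the other direction, for an arbitrary prior on exponentially many candidates, we show that an all-or-nothing information-theoretic threshold is robust.

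## 1 Introduction

### 1.1 Background

In a planted model, each of $n$ vertices carries a hidden label, and we observe random constraints that the labels tend to satisfy. In the stochastic block model, for example, each edge is a noisy assertion that its endpoints have the same label. When there are $\Theta(n)$ constraints, the goal is *partial recovery*: an estimate of the labels that beats random guessing.

Decelle et al. [DKMZ11] predicted sharp thresholds for this task. For two communities the threshold is the Kesten–Stigum bound [MNS15, MNS18, Mas14]. This remains true for three communities [MSS23, OAI26], and for four when the degree is large [MSS23]. With more communities, efficient algorithms still work above the Kesten–Stigum bound [AS18] and are conjectured to fail below it, while exhaustive search can do better [BMNN16]. The information-theoretic threshold is then described by a variational formula in the disassortative case [CKPZ18], and has no known closed form.

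### 1.2 Semirandom Models

Semirandom models [BS95, FK01] test whether an algorithm depends on the fine details of its input distribution. After the random instance is drawn, a *monotone adversary* who knows the labels may add constraints that they satisfy and delete constraints that they violate. We call an algorithm *robust* if it succeeds against every such adversary.

Moitra, Perry and Wein [MPW16] proved that no robust algorithm reaches the threshold for two communities. Their adversary cuts certain paths of length two, and their analysis compares the graph to a broadcast tree whose threshold can be bounded explicitly. Wein's talk on that work closes with two questions: does the phenomenon occur elsewhere, and what does it cost in robustness to reach a threshold?

The tree method faces a basic obstacle beyond two communities, since the thresholds for the tree and the graph are in general expected to differ [DKMZ11]. It also gives no handle on computational thresholds.

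Later work showed that the Kesten–Stigum bound can be reached in the presence of a small fraction of arbitrary corruptions [DdNS21, MRW24, HHM+26]. Monotone changes can be tolerated when the signal is sufficiently strong [MPW16, LM22]. On the negative side, Brennan and Bresler [BB20] gave conditional hardness results for semirandom planted dense subgraph. Larsen, Pabbaraju and Shetty [LPS26] showed that correctly labeled extra examples can defeat optimal learning algorithms.

### 1.3 Our Results

We work with *symmetric* planted models, defined in Section 2.1. Such a model has a fixed alphabet, a fixed arity $k\ge2$ and parameters $a>b>0$. At density $d$, a satisfied constraint appears with probability about $da/n^{k-1}$, and a violated one with probability about $db/n^{k-1}$. Partial recovery is measured by the expected advantage over random guessing.

**Theorem 1.1 (main).** *Fix a symmetric model with $a>b>0$, and fix $D<\infty$. There is $\varepsilon_0>0$ with the following property. For all $0<d\le D$ and $0<\varepsilon\le\varepsilon_0$, there is a monotone adversary at density $d+\varepsilon$ that only adds constraints, such that any algorithm achieving partial recovery against this adversary can be converted into one achieving partial recovery in the random model at density $d$. The conversion is a non-uniform polynomial-time reduction that calls the algorithm polynomially many times.*

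Let $\mathcal C$ be a class of algorithms closed under such reductions, for instance all algorithms or all polynomial-size circuits. Let $d_{\rm rand}(\mathcal C)$ be the infimum of the densities at which some member of $\mathcal C$ achieves partial recovery in the random model. Define $d_{\rm semi}(\mathcal C)$ in the same way for robust members of $\mathcal C$.

**Corollary 1.2.** *In every symmetric model with $a>b>0$, and for every such class $\mathcal C$ with $0<d_{\rm rand}(\mathcal C)<\infty$,*
$$d_{\rm semi}(\mathcal C)>d_{\rm rand}(\mathcal C).$$

*Proof.* Take $D=d_{\rm rand}$. Every positive $d'<d_{\rm rand}+\varepsilon_0$ can be written as $d+\varepsilon$ with $0<d<d_{\rm rand}$ and $0<\varepsilon\le\varepsilon_0$. A robust algorithm at $d'$ would then contradict the definition of $d_{\rm rand}$. ∎

Consider the noisy block model with any fixed number $q\ge2$ of equally likely communities, assortative or disassortative. Its statistical and computational thresholds are positive, since there is no giant component for small $d$. They are finite by [AS18]. So both of them move. In particular, if polynomial-size circuits fail below the Kesten–Stigum bound, as conjectured, then robust ones fail on an interval above it. To our knowledge, neither the statistical separation for general $q$ nor the computational one appears in earlier published work.

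Our proof uses the fact that each label stays uncertain even when all the others are known. The next result concerns the opposite situation, where uncertainty disappears at the threshold. Such *all-or-nothing* transitions have been studied in [RXZ19, NZ20], among other works.

Let $X$ be a hidden subset of a ground set of size $N$, where $N/n\to\infty$. Each element is observed independently with probability $1-e^{-dan/N}$ if it lies in $X$, and $1-e^{-dbn/N}$ otherwise. A monotone adversary may add elements of $X$ and delete other elements. *Almost exact recovery* means finding $\hat X$ with $|\hat X\triangle X|/N\to0$ in probability.

**Theorem 1.3.** *Fix $a>b>0$, and let $X$ have any prior supported on $e^{O(n)}$ sets. If almost exact recovery is possible in the random model at density $d$, then it is possible robustly at every fixed density $d'>d$, by a possibly inefficient algorithm.*

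So if a problem jumps from no recovery to almost exact recovery at a single density, monotone changes cannot move its information-theoretic threshold.

These theorems do not classify all planted problems. We also do not locate the semirandom threshold, and our $\varepsilon_0$ is small.

## 2 Models and Adversaries

### 2.1 Preliminaries

Fix an alphabet $\Sigma$ of size $q\ge2$, an arity $k\ge2$, and a finite nonempty set of predicates $\Sigma^k\to\{0,1\}$. A *constraint* is a set of $k$ vertices of $[n]$, together with the function of their labels obtained by applying a predicate to them in some order. Every $k$-set carries the same number $c_0$ of constraints. We write $\mathcal E$ for the set of all constraints.

Put $\psi_e(\sigma)=a$ if the labeling $\sigma$ satisfies $e$, and $\psi_e(\sigma)=b$ otherwise. In the *random model at density $d$*, the labeling $\sigma\in\Sigma^n$ is uniform, and each $e\in\mathcal E$ belongs to the observed set $G$ independently with probability
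$$1-\exp\big(-d\,\psi_e(\sigma)/n^{k-1}\big).$$
Using $d\psi_e/n^{k-1}$ instead would change the law by $o(1)$ in total variation. We write $\deg i$ for the number of constraints of $G$ containing $i$. An event holds a.a.s. if its probability tends to one as $n\to\infty$.

**Definition 2.1.** The model is *symmetric* if some group $\Gamma$ acts transitively on $\Sigma$ with the following property. For every predicate $P$, position $j$ and $g\in\Gamma$, there are $g_1,\dots,g_k\in\Gamma$ with $g_j=g$ such that $P(g_1y_1,\dots,g_ky_k)=P(y_1,\dots,y_k)$ for all $y$.

The equality predicate gives the assortative block model, and the inequality predicate gives the disassortative one. Other examples are the hypergraph block model, not-all-equal $k$-SAT, $k$-XOR, and synchronization over a finite group.

**Definition 2.2.** An algorithm with output $\tau\in[-1,1]^n$ achieves *partial recovery* if
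$$\limsup_{n\to\infty}\ \mathbb E\max_{c\in\Sigma}\Big|\frac1n\sum_i\tau_i\Big(\mathbf 1[\sigma_i=c]-\frac1q\Big)\Big|>0 .$$

Up to simple rounding, this is the same as beating agreement $1/q$ in expectation, after permuting the labels.

A connected set of $t$ constraints covers at most $1+(k-1)t$ vertices. We call it a *tree* if equality holds. Applying Definition 2.1 to one constraint at a time, working outward from a vertex $u$, gives the following.

**Fact 2.3.** *Let $u$ be a vertex of a tree.*

1. *For every $g\in\Gamma$ there are group elements $(g_i)$ with $g_u=g$ such that the map $y_i\mapsto g_iy_i$ preserves the truth value of every constraint of the tree.*
2. *Hence, if the label of $u$ is fixed and the other labels are independent and uniform, the law of the set of satisfied constraints does not depend on the label of $u$.*

### 2.2 Discussion

The instance at density $d+\varepsilon$ is an instance $G$ at density $d$ together with a few extra constraints. Our adversary hides the extra constraints among further true ones. The resulting collection can be generated without knowing any labels.

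**Cherry-Picking.** Suppose the label of a vertex has conditional law $p$, given $G$ and all other labels. If the adversary picks the vertex with probability proportional to $1/p(\text{true label})$, then a picked vertex has a uniformly random label. True statements about picked vertices therefore look like noise. We call picked vertices *wild*.

**High Degrees.** A vertex of large degree has a nearly certain label, so it can be wild only rarely. It appears in extra constraints more often than that. We therefore let each tree of extra constraints contain one vertex that is not wild, namely its vertex of largest degree. By Fact 2.3, this reveals nothing.

**Two Labelings.** To pick many vertices at once, we run the construction backward. We start from a decoy labeling $\sigma$ and obtain the true labeling $\sigma'$ by one sweep of Glauber dynamics. A robust algorithm correlates with $\sigma'$, but this correlation might be far smaller than the fraction of labels that changed. Section 5 shows how to extract a correlation with $\sigma$ nonetheless.

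Several ingredients are classical. We split a uniform component off a Markov kernel as in [Num78], use a Holley-type criterion for stochastic domination [Hol74], and bound a sum over connected components as in the cluster expansion [KP86]. The last step is a variant of the hybrid argument [Yao82]. Aizenman and Grimmett [AG91] pioneered strict inequalities between thresholds whose values are unknown, by a different method.

### 2.3 Our Adversary

Throughout, $n$ is large and $d\le D$. Given $G$ and the labels of all other vertices, the label of $i$ has a conditional law $p_i$ proportional to
$$\prod_{e\in G,\ e\ni i}\big(e^{d\psi_e/n^{k-1}}-1\big)\cdot\exp\Big(-\frac d{n^{k-1}}\sum_{e\in\mathcal E,\ e\ni i}\psi_e\Big).\tag{1}$$
Let $\bar p_i$ be the law proportional to $\prod_{e\in G,\,e\ni i}\psi_e$. Because $b>0$, there is a constant $\beta\ge2k$, depending only on the model and $D$, such that $p_i$ and $\bar p_i$ give every label probability at least $\beta^{-(\deg i+1)}$.

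Call $G$ *good* if $\sum_i\beta^{4(\deg i+1)}\le Kn$. We fix $K\ge\beta^4$, again depending only on the model and $D$, so that $G$ is a.a.s. good. This is possible by Chebyshev's inequality, since $G$ is contained in a random set that includes each constraint independently with probability $Da/n^{k-1}$.

Rank the vertices by decreasing degree, breaking ties uniformly at random. In the formulas below a vertex stands for its rank. Set
$$\alpha_i=\Big(\frac i{Kn}\Big)^{1/4},\qquad L_i=\frac{2q}{\alpha_i^2},\qquad \zeta=e^{\varepsilon(a-b)/n^{k-1}}-1 .$$
If $G$ is good then $i\beta^{4(\deg i+1)}\le Kn$, and so
$$\alpha_i\le\beta^{-(\deg i+1)}\le\tfrac14,\qquad \alpha_i\,k\deg i\le\tfrac12 .\tag{2}$$

For a set $f$ of constraints, let $N(f)$ be the set of vertices it covers, excluding the first-ranked vertex of each component that is a tree. Adding constraints to $f$ can only enlarge $N(f)$. Define
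$$w(f)=\zeta^{|f|}\prod_{i\in N(f)}L_i,\qquad Z(W)=\sum_{f:\ N(f)\subseteq W}w(f).$$
The weight $w$ is multiplicative over components.

**Distribution 2.4.** Draw $(\sigma,G)$ from the random model at density $d$. If $G$ is good, proceed as follows.

1. Independently declare each vertex $i$ *wild* with probability $\alpha_i^2$, *tame* with probability $\alpha_i-\alpha_i^2$, and *idle* otherwise. Let $W$ be the set of wild vertices.
2. Starting from $\sigma$, update the vertices in order of rank. An idle vertex keeps its label. A wild vertex receives a uniform label. A tame vertex receives a label from the law $(p_i-\alpha_i/q)/(1-\alpha_i)$, where $p_i$ is computed from the current labels. Call the result $\sigma'$.
3. Given $W$, and independently of everything else, draw $F$ with $\mathbb P(F=f)=w(f)\,\mathbf 1[N(f)\subseteq W]/Z(W)$.

If $G$ is not good, put $\sigma'=\sigma$, and let $F$ contain each constraint independently with odds $\zeta$.

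In both cases, let $H$ be the set of constraints of $F$ that $\sigma'$ satisfies. Let $U$ contain each constraint independently with probability $1-e^{-\varepsilon b/n^{k-1}}$. The true labeling is $\sigma'$, and the output is
$$G_{\rm out}=G\cup U\cup H.$$

The law used for tame vertices is nonnegative by (2). The joint law of $W$ and $F$, as objects on the ranks $1,\dots,n$, is the same for all good $G$.

## 3 The Adversary is Monotone

We first bound the weights. This is the only place where $\varepsilon_0$ is chosen.

**Lemma 3.1.** *If $\varepsilon_0$ is small enough, then for every $i$ and $m\ge2$, the connected sets $\gamma$ that cover $m$ vertices and have $i\in N(\gamma)$ have total weight at most $4^{-m}$. Those that are not trees have total weight at most $n^{-1/2}4^{-m}$.*

*Proof.* Fix a set $S$ of $m$ vertices. It contains at most $c_0m^k$ constraints. For small $\varepsilon$,
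$$\xi:=c_0m^k\zeta\le2c_0a\varepsilon\,m\,(m/n)^{k-1}\le m.$$
The sum of $\zeta^{|\gamma|}$ over all sets of at least $t$ constraints inside $S$ is at most $\sum_{r\ge t}\xi^r/r!\le e^{\xi}(e\xi/t)^t$.

A connected set covering $S$ has at least $(m-1)/(k-1)\ge m/(2k)$ constraints. If it is not a tree, it has at least $m/(k-1)$. Put $\eta=e\,(4ekc_0a\varepsilon_0)^{1/(2k)}$, and take $\varepsilon_0$ small enough that $\eta<1$. Then the sum of $\zeta^{|\gamma|}$ over connected sets covering $S$ is at most $\eta^m(m/n)^{m-1}$. The sum over those that are not trees is at most $\eta^m(m/n)^m$.

Let $\ell=4q\sqrt K$. We have
$$1\le L_i\le\ell\sqrt{n/i},\qquad \sum_{j\le i}L_j\le\ell\sqrt{in},\qquad w(\gamma)\le\zeta^{|\gamma|}\prod_{j\in S}L_j .$$
If $i\in N(\gamma)$, then either $\gamma$ covers a vertex $j<i$ or $\gamma$ is not a tree. The first case contributes at most
$$\eta^m\Big(\frac mn\Big)^{m-1}L_i\cdot\ell\sqrt{in}\cdot\frac{(\ell n)^{m-2}}{(m-2)!}\le m(e\eta\ell)^m .$$
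The second contributes at most
$$\eta^m\Big(\frac mn\Big)^mL_i\cdot\frac{(\ell n)^{m-1}}{(m-1)!}\le n^{-1/2}\,m(e\eta\ell)^m .$$
Choose $\varepsilon_0$ so that $e\eta\ell\le1/8$, and use $2m\le2^m$. ∎

We record two consequences. First,
$$Z(W\cup\{i\})\le2Z(W).\tag{3}$$
Indeed, a set $f$ counted on the left but not in $Z(W)$ has $i\in N(f)$, and removing the component of $i$ leaves a set counted in $Z(W)$.

Second, the same removal shows that a given $\gamma$ is a component of $F$ with probability at most $w(\gamma)$. At least half of the vertices of $\gamma$ lie in $N(\gamma)$. So for good $G$, in expectation,
$$\begin{gathered}\text{at most }2n4^{-m}\text{ vertices lie in components of }F\text{ of size }m\ge 2,\\ \text{and }O(\sqrt n)\text{ vertices lie in components that are not trees.}\end{gathered}\tag{4}$$

**Lemma 3.2.** *There is a coupling in which $F\supseteq F_0$, where $F_0$ is independent of $(\sigma',G)$ and contains each constraint independently with odds $\zeta$.*

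*Proof.* We may assume that $G$ is good. Condition on $G$, the ranks, $\sigma$ and $\sigma'$. This determines every intermediate labeling of the sweep, so the statuses of the vertices are conditionally independent. A wild update produces the label $\sigma'_i$ with probability $1/q$. Therefore $i$ is wild with conditional probability at least $\alpha_i^2/q=2/L_i$.

Now condition further on $F=f$. This reweights $W$ by $\mathbf 1[N(f)\subseteq W]/Z(W)$. Let $i\notin N(f)$. By (3), whatever the rest of $W$ is, the odds of $i\in W$ fall by a factor of at most two. So $i\in W$ has conditional probability at least $1/L_i$. For $e\notin f$ it follows that
$$\frac{\mathbb P(F=f\cup\{e\})}{\mathbb P(F=f)}=\zeta\prod_{i\in N(f\cup\{e\})\setminus N(f)}L_i\ \cdot\ \mathbb P\big(N(f\cup\{e\})\subseteq W\mid F=f\big)\ \ge\ \zeta .$$
Thus each constraint has conditional odds at least $\zeta$ of lying in $F$, given all the others. Revealing the constraints one at a time gives the coupling. ∎

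**Proposition 3.3.** *The pair $(\sigma',G_{\rm out})$ is the output of a monotone adversary at density $d+\varepsilon$ that only adds constraints.*

*Proof.* Average over the status of $i$. Its update then keeps the label with probability $1-\alpha_i$, and otherwise resamples it from $p_i$, because
$$\frac{\alpha_i^2}q+(\alpha_i-\alpha_i^2)\,\frac{p_i-\alpha_i/q}{1-\alpha_i}=\alpha_ip_i .$$
Each update therefore preserves the posterior law of the labeling given $G$. In particular, $(\sigma',G)$ is a sample from the random model at density $d$.

Let $G_{\rm pre}$ be the union of $G$, $U$, and the constraints of $F_0$ that $\sigma'$ satisfies. Given $\sigma'$, constraints are absent from $G_{\rm pre}$ independently, with probabilities $\exp(-(d+\varepsilon)\psi_e(\sigma')/n^{k-1})$. So $(\sigma',G_{\rm pre})$ is a sample from the random model at density $d+\varepsilon$.

Finally, $G_{\rm out}\supseteq G_{\rm pre}$, and $\sigma'$ satisfies every constraint in the difference. The adversary samples $G_{\rm out}$ from its conditional law given $(\sigma',G_{\rm pre})$. ∎

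## 4 Simulating the Adversary without Labels

Consider the following *simulator*. Given a good $G$, it draws the ranks, the statuses, $F$ and $U$ as in Distribution 2.4. It then gives the vertices fresh independent uniform labels, lets $H$ be the constraints of $F$ that these labels satisfy, and discards the labels. It never sees $\sigma$.

**Proposition 4.1.** *For good $G$, the simulator produces the ranks, statuses, $F$, $U$ and $H$ with the same conditional law, given $(\sigma,G)$, as Distribution 2.4 does.*

*Given all of these, $\sigma'$ can be generated by the sweep of Step 2 with one change. For each component $\gamma$ of $F$, the new labels on $N(\gamma)$ are drawn uniformly subject to $H\cap\gamma$ being the set of satisfied constraints of $\gamma$. If $\gamma$ is a tree, this is done given the new label of its first vertex.*

*Proof.* Condition on $\sigma$, $G$, the ranks, the statuses and $F$. All vertices of $N(\gamma)$ are wild, and none of their new labels is used before the sweep reaches the first vertex of $\gamma$. So we may draw all these labels at that moment, just after updating the first vertex if $\gamma$ is a tree. Each label is still installed only when the sweep reaches its vertex.

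Given everything drawn earlier, $H\cap\gamma$ has the law used by the simulator. For a tree this is Fact 2.3(2). For any other component it holds because all of its labels are fresh and uniform. As this law does not depend on the past, we may draw $H\cap\gamma$ in advance, and then draw the labels conditionally on it. ∎

Let $\bar\sigma$ be the result of the same conditional sweep with $\bar p_i$ in place of $p_i$. The label $\bar\sigma_u$ can be evaluated by a recursive *exploration* from $u$:

- A vertex of $N(\gamma)$, with $\gamma$ a tree, needs the new label of the first vertex of $\gamma$.
- A tame vertex needs the new labels of its earlier neighbors in $G$, and the old labels of its later neighbors.
- Any other vertex needs no other vertex's new label.

Call two vertices *adjacent* if they share a constraint of $G$ or a component of $F$. The *region* of $u$ consists of the ball of radius $R$ around $u$ in this adjacency, together with all components of $F$ that meet the ball. We equip it with all constraints of $G$ and of $F$ that lie inside it. A constraint lying in both is counted twice.

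**Lemma 4.2.** *Let $u,v$ be independent uniform vertices. For every $\delta>0$ there are constants $R,\Delta,\kappa>0$ such that the following event $\mathcal G$ has probability at least $1-\delta-o(1)$.*

1. *$G$ is good, and the explorations from $u$ and $v$ stay within distance $R-1$.*
2. *The two regions are disjoint trees with at most $\Delta$ vertices each.*
3. *Every vertex in them has degree at most $\Delta$, and at least $\kappa n$ vertices have the same degree as it.*

*Proof.* Given $G$, the ranks, $W$ and $F$, the vertices are tame independently, each with probability at most $\alpha_i$. A tame vertex leads the exploration to at most $k\deg i$ further vertices outside $N(F)$, each within distance two. By (2), the exploration is dominated by a branching process with mean offspring at most $1/2$. So part 1 fails with probability at most $\delta/2+o(1)$ when $R$ is large.

Let $A_i$ be the number of vertices adjacent to $i$. By goodness and (4), $\mathbb E\sum_i(A_i^2+(\deg i)^2)=O(n)$ on good $G$. By Cauchy–Schwarz, any random set of expected size at most $\theta n$ then has $O(\sqrt\theta\,n)$ adjacent vertices in expectation. Apply this $R+1$ times, starting from the set where $A_i$ or $\deg i$ exceeds a large constant $\Delta_0$. With probability at least $1-\delta/2-o(1)$, neither region meets that set, and then both have bounded size. The degree distribution of $G$ is asymptotically Poisson with positive mean. So a.a.s. each degree up to $\Delta_0$ is taken by linearly many vertices, which gives part 3.

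It remains to exclude cycles and intersections. Condition on $G$, and on $(W,F)$ as objects on the ranks. The ranks are assigned uniformly within each degree class, and we reveal them as we uncover the two regions. Whenever we reach a new component of $F$, its other vertices are uniform among the unrevealed vertices of their degree classes. These classes have linear size.

A good $G$ has maximum degree $O(\log n)$, so its balls of bounded radius have size $n^{o(1)}$. Also, a.a.s. only $o(n)$ vertices lie near a cycle of bounded length in $G$. Hence, with probability $1-o(1)$, the new vertices are far in $G$ from each other, from all vertices seen before, and from all short cycles. The same is true of $u$ and $v$. By (4), with probability $1-o(1)$ every component of $F$ that we meet is a tree. This proves part 2. ∎

**Lemma 4.3.** *We can couple $\sigma'$ and $\bar\sigma$, given $\sigma$ and the simulator's data, so that*
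$$\mathbb P\big(\mathcal G,\ (\sigma'_u,\sigma'_v)\ne(\bar\sigma_u,\bar\sigma_v)\big)=o(1).$$

*Proof.* By the proof of Proposition 3.3, each intermediate labeling of the true sweep is uniform on $\Sigma^n$. By a union bound, a.a.s. every label has frequency $1/q+O(n^{-1/3})$ at every stage. Apply Fact 2.3(2) to a single constraint. It shows that the second factor of (1) then changes by only a factor $1+o(1)$ when the label of $i$ changes. So $p_i=\bar p_i+o(1)$ whenever $\deg i\le\Delta$.

Couple the two sweeps optimally at each step. On $\mathcal G$, the labels of $u$ and $v$ depend on at most $2\Delta$ steps. Each of these steps creates a first disagreement with probability $o(1)$. ∎

## 5 From the True Labels to the Decoy

We now prove Theorem 1.1. Suppose an algorithm achieves partial recovery against the adversary of Proposition 3.3, and let $\tau$ be its output on $G_{\rm out}$. Then there are a label $c$ and a constant $\delta>0$ such that, with $\chi=\mathbf 1_c-1/q$ and for infinitely many $n$,
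$$\mathbb E\big[\tau_u\tau_v\,\chi(\sigma'_u)\chi(\sigma'_v)\big]=\mathbb E\Big(\frac1n\sum_i\tau_i\chi(\sigma'_i)\Big)^2\ge3\delta .$$
We pass to subsequences freely. Let $\Omega$ consist of $G$, the simulator's data, $u$, $v$ and $\tau$. By Proposition 4.1, for good $G$ we can sample $\Omega$ from $G$ alone, and $\Omega$ is independent of $\sigma$ given $G$. The event $\mathcal G$ is determined by $\Omega$. Lemmas 4.2 and 4.3 give, for large $n$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\tau_u\tau_v\,\chi(\bar\sigma_u)\chi(\bar\sigma_v)\big]\ge\delta .\tag{5}$$

**Step 1: a local statistic of $\sigma$.** On $\mathcal G$, list the vertices of the two regions as $x=(x_1,\dots,x_m)$, with $x_1=u$, $x_2=v$, and the rest in order of their original names. Let $T$ be the *pattern* on $[m]$ formed by the constraints of $G$ inside the two regions. There are finitely many possible patterns. Write $\psi_T(y)=\prod_{e\in T}\psi_e(y)$, and let $\mu_T$ be the probability law on $\Sigma^m$ proportional to $\psi_T$.

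Since the explorations stay inside the regions,
$$\mathbb E\big[\chi(\bar\sigma_u)\chi(\bar\sigma_v)\mid\sigma,\Omega\big]=\varphi(\sigma_x)$$
for a function $\varphi:\Sigma^m\to[-1,1]$ that is efficiently computable from $\Omega$. We claim that
$$\sum_y\mu_T(y)\varphi(y)=0 .\tag{6}$$

Fix $g\in\Gamma$. The region of $u$ is a tree, so Fact 2.3(1) gives a relabeling of it that acts as $g$ at $u$ and preserves all its constraints, from both $G$ and $F$. Extend this relabeling by the identity on the region of $v$. It preserves $\mu_T$. It also commutes with each kind of update defining $\bar\sigma$: keeping a label, drawing a uniform label, the tame update based on $\bar p_i$, and drawing the labels of a component given $H$.

Hence, when the old labels have law $\mu_T$, the pairs $(\bar\sigma_u,\bar\sigma_v)$ and $(g\bar\sigma_u,\bar\sigma_v)$ have the same law. By transitivity, $\bar\sigma_u$ is uniform given $\bar\sigma_v$. This proves (6).

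By (6), $\varphi(\sigma_x)=\sum_y\varphi(y)\big(\mathbf 1[\sigma_x=y]-\mu_T(y)\big)$. Substitute this into (5). We obtain one fixed pattern $T$, one fixed $y\in\Sigma^m$ and a constant $\delta'>0$ such that, for infinitely many $n$,
$$\Big|\sum_{z\in[n]^m}\mathbb E\Big[\omega(G,z)\big(\mathbf 1[\sigma_z=y]-\mu_T(y)\big)\Big]\Big|\ge\delta',\tag{7}$$
where
$$\omega(G,z)=\mathbb E\big[\tau_u\tau_v\,\varphi(y)\,\mathbf 1[\mathcal G\text{ holds, the pattern is }T,\ x=z]\ \big|\ G\big].$$
The function $\omega$ vanishes unless the entries of $z$ are distinct and $G$ contains the copy $z(T)$ of $T$ on these entries.

**Step 2: the size of $\omega$.** The pattern $T$ is a forest with $s=m-(k-1)|T|$ components, counting isolated vertices. We claim that for all $G$ and $z$,
$$|\omega(G,z)|\le Cn^{-s},\tag{8}$$
where $C$ does not depend on $n$.

The event $(u,v)=(z_1,z_2)$ has probability $n^{-2}$. Each of the other $s-2$ components of $z(T)$ must have an entry vertex that shares a constraint of $F$ with a vertex in a component closer to $u$ or $v$. There are boundedly many ways to choose these entry vertices and their partners.

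Condition on $(W,F)$ as objects on the ranks, and reveal the ranks one component at a time, working outward. Given the rank of its partner, an entry vertex must receive one of at most $\Delta$ ranks. By part 3 of Lemma 4.2, this has probability at most $\Delta/(\kappa n-m)$. This proves (8).

**Step 3: inserting the pattern.** For $z$ with distinct entries,
$$\mathbb P\big(z(T)\subseteq G\mid\sigma\big)=(1+o(1))\,d^{|T|}\,n^{s-m}\,\psi_T(\sigma_z)$$
uniformly. Given $\sigma$, conditioning on this event is the same as replacing $G$ by $G\cup z(T)$. Define
$$h(G,z)=n^s\,\omega\big(G\cup z(T),z\big),\qquad \Phi(y')=\psi_T(y')\big(\mathbf 1[y'=y]-\mu_T(y)\big),$$
with $h=0$ if $z$ has a repeated entry. Then $|h|\le C$ by (8). For $z$ uniform on $[n]^m$ and independent of $(\sigma,G)$, inequality (7) becomes
$$d^{|T|}\,\big|\mathbb E[h(G,z)\,\Phi(\sigma_z)]\big|\ge\delta'-o(1).\tag{9}$$

**Step 4: isolating one vertex.** The function $\Phi$ has mean zero under the uniform law on $\Sigma^m$. It is therefore a linear combination of products $\prod_j\chi_j(y'_j)$, where each $\chi_j$ is either $1$ or of the form $\mathbf 1_{c}-1/q$, and not all of them are $1$.

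By (9), one such product has correlation with $h$ that does not tend to zero. Choose a position $j$ at which its factor is $\mathbf 1_{c'}-1/q$, and bound the other factors by one in absolute value. Writing $z^{j\to i}$ for $z$ with its $j$th entry replaced by $i$, we get
$$\limsup_{n\to\infty}\ \mathbb E\,\Big|\frac1n\sum_ih(G,z^{j\to i})\Big(\mathbf 1[\sigma_i=c']-\frac1q\Big)\Big|>0 .$$
So the estimate $\hat\tau_i=h(G,z^{j\to i})/C$, with $z$ uniformly random, achieves partial recovery in the random model at density $d$.

It remains to compute this estimate. By definition, $\omega$ is the mean of a $[-1,1]$-valued random variable. We can sample that variable with one run of the simulator and one call to the given algorithm. Averaging $n^{2s+1}$ samples and clipping to $[-C,C]$ approximates each value of $h$ with root-mean-square error at most $n^{-1/2}$.

The only step not evidently efficient is sampling $(W,F)$ on the ranks. Its law does not depend on the input. By averaging, we can fix polynomially many samples as advice without decreasing the expected advantage. This completes the proof of Theorem 1.1. ∎

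**Remark 5.1.** The assumption $b>0$ cannot be dropped. Consider $k$-XOR with labels $\pm1$ and $b=0$. The posterior is uniform on the solutions of the observed equations, so each product $\sigma_u\sigma_v$ is either determined or unbiased. In the random model, the expected squared overlap $\mathbb E(\langle\tau,\sigma\rangle/n)^2$ of any estimate is thus at most the expected fraction of determined pairs. A uniformly random solution attains this value, and extra true equations only increase the fraction. So the noiseless threshold is robust.

## 6 All-or-Nothing Thresholds are Robust

We prove Theorem 1.3. It is well known that monotone changes favor the truth in any likelihood comparison (compare [FK01]). The work lies in showing that a penalized likelihood succeeds wherever the posterior does.

Let $\pi$ be the prior, and let $\rho(x,x')=|x\triangle x'|/N$. Write $B(x)$ for the set of candidates within distance $\kappa$ of $x$, where $\kappa$ is chosen below. Up to a term not depending on $x$, the log-likelihood at density $d'$ is
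$$\lambda(x)=\theta\,|G\cap x|-d'(a-b)\,n|x|/N,\qquad \theta=\log(a/b)+o(1)>0 .$$
Our estimator maximizes $\lambda(x)+\log\pi(B(x))$ over the support of $\pi$.

A monotone change cannot decrease $\lambda(X)-\lambda(x)$ for any $x$. So it suffices to show the following in the random model: for each $\eta>0$ there is $\kappa$ such that a.a.s. $X$ scores higher than every $x$ with $\rho(x,X)\ge\eta$. We can then let $\eta\to0$ slowly.

Write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are conditionally independent samples at densities $d$ and $d'-d$. Let $\lambda_1,\lambda_2$ be their log-likelihoods, normalized in the same way. A.a.s. $|G|=O(n)$ and $|G_1\cap G_2|=o(n)$. Hence $\lambda=\lambda_1+\lambda_2+o(n)$ uniformly in $x$. We need three estimates.

*Nearby candidates have similar likelihoods.* If $\rho(x,x')\le\kappa$, then $|G\cap(x\triangle x')|\ge tn$ with probability at most $(ead'\kappa/t)^{tn}$. There are only $e^{O(n)}$ pairs. So for any $\gamma>0$ and all small enough $\kappa$, a.a.s. both $\lambda$ and $\lambda_1$ differ by at most $\gamma n$ on every such pair.

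*The first sample concentrates the posterior.* Given $G_1$, the truth and a posterior sample are exchangeable. Both are a.a.s. within $\kappa/2$ of an almost exact estimate. So a.a.s. $B(X)$ carries at least half of the posterior mass. Together with the first estimate, this gives
$$M:=\sum_x\pi(x)\,e^{\lambda_1(x)-\lambda_1(X)}\le2e^{\gamma n}\pi(B(X)).\tag{10}$$

*The second sample suppresses distant candidates.* Fix $X$, and consider the statistic $|G_2\cap X|-|G_2\setminus X|$. If the hidden set were $x$ instead of $X$, its mean would be lower by $(1+o(1))(d'-d)(a-b)\rho(x,X)\,n$.

By Bernstein's inequality, there is an event $E$ for $G_2$ that has probability $1-o(1)$ under $X$, and probability at most $e^{-cn}$ under every $x$ with $\rho(x,X)\ge\eta/2$. Here $c>0$ depends on $\eta$ but not on $\kappa$. For such $x$,
$$\mathbb E\big[e^{\lambda_2(x)-\lambda_2(X)}\mathbf 1_E\mid X,G_1\big]\le e^{-cn}.$$
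By Markov's inequality, a.a.s.
$$\sum_{x:\ \rho(x,X)\ge\eta/2}\pi(x)\,e^{\lambda(x)-\lambda(X)}\le e^{-cn/2+o(n)}M.\tag{11}$$

Take $\gamma=c/8$, and take $\kappa<\eta/2$ small enough for this $\gamma$. If $\rho(x,X)\ge\eta$, then all of $B(x)$ appears in the sum (11). The first estimate, (11) and (10) now give
$$\pi(B(x))\,e^{\lambda(x)-\lambda(X)}\le2e^{2\gamma n-cn/2+o(n)}\,\pi(B(X))<\pi(B(X)).$$
This holds simultaneously for all such $x$, which proves the theorem. ∎

## 7 Conclusion

In a noisy symmetric sparse model, tolerating monotone changes always costs a positive amount of data. This holds at any finite positive threshold, statistical or computational. The cause is uncertainty about individual labels, which lets an adversary select true facts that look like noise. When uncertainty vanishes at the threshold, the statistical cost vanishes too.

Three questions remain. Can the symmetry assumption be removed? Which noiseless models, besides linear systems, have robust thresholds? And how large is the gap for the block model with $q$ communities?

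## References

[AG91] M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.*, 1991.

[AS18] E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.

[BB20] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[BMNN16] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[BS95] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.

[CKPZ18] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[DdNS21] J. Ding, T. d'Orsi, R. Nasser and D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.

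[DKMZ11] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[FK01] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.*, 2001.

[HHM+26] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

[Hol74] R. Holley. Remarks on the FKG inequalities. *Comm. Math. Phys.*, 1974.

[KP86] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 1986.

[LM22] A. Liu and A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.

[LPS26] K. G. Larsen, C. Pabbaraju and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

[Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

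[MNS15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MNS18] E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[MPW16] A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016. See also the talk by A. S. Wein, *How Robust are Thresholds for Community Detection?*

[MRW24] S. Mohanty, P. Raghavendra and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

[MSS23] E. Mossel, A. Sly and Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. *STOC*, 2023.

[Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

[NZ20] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

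[OAI26] OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math, 2026.

[RXZ19] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[Yao82] A. C. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
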